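# On estimating a dynamic function at the current state of a stochastic system with averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slow component $X$ of a scalar two-scale diffusion is observed up to a deterministic time $T$. We estimate the averaged drift at the terminal point $X_T$, as forecasting requires. We assume Lipschitz coefficients, nondegenerate noise, and a dissipative fast component whose time scale $\varepsilon$ makes $\varepsilon\log(T/\varepsilon)$ small. On the event that the averaged drift at $X_T$ does not exceed a given level, we prove an oracle inequality for any prescribed power loss. No ergodicity or recurrence of $X$ is needed. Up to an averaging error $\sqrt\varepsilon\log(T/\varepsilon)$, an estimate of degree $d$ adaptively attains the optimal rate $N^{-\beta/(2\beta+1)}$ for smoothness $1\le\beta\le d+1$, where $N$ counts the unit time intervals in which the path came near $X_T$. Thus the *log log* factor in the fixed-point bound of Liptser and Spokoiny is absent at the forecasting point. At stopping times no estimate has this property.

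**Keywords:** averaging principle, drift estimation, forecasting, bandwidth selection, non-ergodic diffusion

**AMS classification:** Primary 62G05; Secondary 62M05, 62M20

## 1. Introduction

We study the system

$$dX_t=f(X_t,Y_t)\,dt+g(X_t,Y_t)\,dw_t,\qquad X_0=x_0,\tag{1.1}$$

$$\varepsilon\,dY_t=F(Y_t)\,dt+\sqrt\varepsilon\,G(Y_t)\,dW_t,\qquad Y_0=y_0,\tag{1.2}$$

driven by independent Wiener processes. The coefficients are unknown, and the data consist of the slow component $X$ on $[0,T]$. For small $\varepsilon$ this component behaves like a diffusion whose drift is the *dynamic function*

$$\bar f(x)=\int f(x,y)\,p(y)\,dy,$$

where $p$ is the invariant density of the fast component $Y$.

Liptser and Spokoiny (2000), cited below as [LS], estimate $\bar f(x)$ by a locally linear smoother with a data-driven bandwidth. Their main theorem needs no ergodicity of $X$, but it has four limitations:

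1. The point $x$ is deterministic.
2. The bound holds on an event $\mathcal A^*$ of regular paths, whose probability is not controlled in general.
3. The product $\varepsilon T$ must be small.
4. The loss is bounded, and the rate misses the minimax one by a power of $\log\log T$.

The first limitation matters because the application proposed in [LS] is forecasting, which requires $\bar f(X_T)$. The point $X_T$ is selected by the same noise that enters the estimate, so martingale inequalities do not apply there.

Other results without ergodicity also concern a fixed point. Spokoiny (2000) treats one-scale diffusions. Loukianova and Loukianov (2008) obtain random rates for recurrent diffusions of known smoothness. Delattre and Gaïffas (2011) obtain adaptive random rates, with a logarithmic factor, in regression with martingale errors. For ergodic diffusions, adaptation under integrated loss costs nothing in the rate (Dalalyan, 2005; Comte, Genon-Catalot and Rozenholc, 2007). Uniform bounds such as those of Aeckerle-Willems and Strauch (2018) can be used at a random point, but they require ergodicity and lose a logarithm. Han, Jana and Wu (2021) study the loss at the last observed state for stationary finite Markov chains. We know of no earlier optimal bound at $X_T$ for diffusions that may be null recurrent or transient, even without a fast component.

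We prove such a bound for deterministic $T$, on the event $|\bar f(X_T)|\le f_*$, where $f_*$ is any given constant. The coefficient conditions are weaker than in [LS], and only $\varepsilon\log(T/\varepsilon)$ has to be small. There is no event $\mathcal A^*$, and the loss may be any power. Up to an additive averaging error, the Hölder rate has no logarithmic factor and depends only on the amount of data near $X_T$. In return, our constants are not explicit, and the bias is measured on a window wider than the bandwidth by a logarithmic factor.

Section 2 defines the estimator and Section 3 describes its accuracy. Section 4 contains the bandwidth selection rule, the main theorem and the lower bounds. The proofs are in Section 5. They rest on a principle, proved in the Appendix, that transfers probability bounds from fixed locations to the location of $X_T$.

## 2. A locally polynomial estimator

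We take $T\ge3$ to be an integer, which a change of the time unit always achieves. Fix a degree $d\ge1$ and a nonzero $C^1$ kernel $K\ge0$ supported in $[-1,1]$. Put $\pi(v)=(1,v,\dots,v^d)^\top$, $\Psi=K\pi$ and $e_0=\pi(0)$. For $h\le1$ and $U_s=(X_s-x)/h$, let

$$\Gamma_t=\int_0^t\Psi(U_s)\pi(U_s)^\top ds,\qquad V_t=\int_0^t\Psi(U_s)\Psi(U_s)^\top d\langle X\rangle_s,$$

$$\tilde f_h(x)=e_0^\top\Gamma_t^{-1}\int_0^t\Psi(U_s)\,dX_s,\qquad \sigma_h^2(x)=e_0^\top\Gamma_t^{-1}V_t\Gamma_t^{-1}e_0 .\tag{2.1}$$

Both quantities are set to zero if $\Gamma_t$ is singular. For $d=1$ they are the estimate and the conditional variance of [LS]. Itô's formula expresses the stochastic integral through $X$ and $\langle X\rangle$, and we use this version, which is continuous in $x$. Unless stated otherwise, $t=T-1$: we build an estimated function from the path on $[0,T-1]$ and evaluate it at $X_T$.

Divide the line into *cells* $I_j=[j,j+1)$ and put $J_j=[j-2,j+3]$. The *record* of the cell $I_j$ at an integer time $t$ is the chronological list of those segments $(X_{n-1+s})_{0\le s\le1}$, $1\le n\le t$, that meet $J_j$. The dates $n$ are not part of the record. For $x\in I_j$, the quantities (2.1) are functions of the record.

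Let $N=N(x)$ be the number of entries in the record of the cell containing $x$, or $2$ if there are fewer than two. The *level* $k$ of the cell is the least power of two with $k\ge N$. The number $N(X_T)$ is the effective sample size. It is typically of order $T$ for an ergodic process, of order $\sqrt T$ for Brownian motion, and of order one for a constant nonzero drift.

## 3. Accuracy of the locally polynomial estimate

### 3.1. Conditions

$(A_s)$ The functions $f,g$ are Lipschitz on $\mathbb R^2$, and $0<g_{\min}\le |g|\le g_{\max}$.

$(A_f)$ The functions $F,G$ are Lipschitz, $0<G_{\min}\le |G|\le G_{\max}$, and $yF(y)\le\kappa'-\kappa y^2$ for some $\kappa,\kappa'>0$.

These are the conditions of [LS] without the differentiability requirements.

Fix an integer $r\ge1$, the exponent of the loss, and a number $f_*>0$. The letters $c,C$, with or without indices, denote positive constants that depend only on the constants in $(A_s)$ and $(A_f)$ and on $|F(0)|,|y_0|,K,d,r,f_*$. They do not depend on $T$, $\varepsilon$ or $x_0$. Our last condition is

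$(A_\varepsilon)$ $\ 0<\varepsilon\le1$ and $\varepsilon\log(T/\varepsilon)\le c_0$, for a sufficiently small $c_0$.

Write

$$\delta=\sqrt\varepsilon\,\log(T/\varepsilon),\qquad \Delta_h(x)=\inf_{\deg P\le d}\ \sup_{|u-x|\le h}|\bar f(u)-P(u)| .$$

The approximation error $\Delta_h$ involves only $\bar f$, and not the functions $f(\cdot,y)$.

### 3.2. Accuracy near the current state

For a cell of level $k$, let $b$ be the least power of two with $b\ge\max\{2,(\log k)^{2r}\}$, and let

$$\mathcal H_k=\{h=2^{-i}:\ k^{-1/2}\le h\le b^{-2}\}.$$

A *block* is a dyadic subinterval $B$ of the cell with length $|B|=bh_B$, where $h_B\in\mathcal H_k$. Put

$$\tilde f_B=\tilde f_{h_B},\quad \sigma(B)=\sup_B\sigma_{h_B},\quad \Delta(B)=\sup_B\Delta_{h_B},\quad \|\phi\|_B=\Big(\frac1{|B|}\int_B|\phi|^{2r}\Big)^{1/(2r)},$$

and define $\lambda>0$ by $\lambda^2=24r+4(d+1)$. Given $C_1\ge1$, call a cell *regular* if all its blocks satisfy

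$$C_1^{-1}\le\sigma(B)\sqrt{h_Bk}\le C_1,\qquad \|\tilde f_B-\bar f\|_B\le\lambda\sigma(B)+C_1\big(\Delta(B)+\delta\big).\tag{3.1}$$

**THEOREM 3.1.** *Assume $(A_s)$, $(A_f)$, $(A_\varepsilon)$. There are $C_1,C$ such that, for every $k$,*

$$\mathbf P\big(|\bar f(X_T)|\le f_*,\ \text{the cell of }X_T\text{ has level }k\text{ and is not regular}\big)\le Ck^{-r-1}.$$

The bound does not involve $T$. A union bound over the visited cells cannot give it, since their number may be arbitrarily large compared with $k$.

## 4. Data-driven bandwidth selection

We compare estimates as in Lepski (1990) and Lepski, Mammen and Spokoiny (1997), but we average each comparison over a block. The use of blocks to remove logarithmic factors comes from wavelet thresholding (Hall, Kerkyacharian and Picard, 1998; Cai, 1999).

**Testing.** Accept a block $B$ if every block $B'\subset B$ satisfies

$$\|\tilde f_B-\tilde f_{B'}\|_{B'}\le2\lambda\Big(\sigma(B')+\sqrt{|B|/|B'|}\,\sigma(B)\Big).\tag{4.1}$$

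The smallest blocks are always accepted.

**Selection.** Let $\hat B$ be the largest accepted block containing $x$. Define $\hat f(x)$ as $\tilde f_{\hat B}(x)$ truncated to $[-\sqrt k,\sqrt k]$.

Apart from the data, the procedure uses only $K$, $d$ and $r$. We compare its error with the ideal accuracy

$$R(x)=\min_{B\ni x}\Big\{\Delta(B)+\frac1{\sqrt{h_BN(x)}}\Big\}.$$

For the finitely many levels with $\mathcal H_k=\emptyset$, put $\hat f=0$ and $R=1$.

**THEOREM 4.1.** *Assume $(A_s)$, $(A_f)$, $(A_\varepsilon)$, with $T$ deterministic. Then*

$$\mathbf E\left[\left(\frac{|\hat f(X_T)-\bar f(X_T)|}{R(X_T)+\delta}\right)^{r};\ |\bar f(X_T)|\le f_*\right]\le C .\tag{4.2}$$

If $|\bar f|\le f_*$ everywhere, the bound is unconditional. If $f,g$ do not depend on $y$, we may let $\varepsilon\to0$, and (4.2) holds with $\delta=0$.

### 4.1. Accuracy of adaptive estimation

Suppose that $\Delta_h\le Lh^\beta$ on the cell of $x$ for all $h\le1$. This holds when $\bar f$ has Hölder smoothness $\beta\in[1,d+1]$ around that cell. Then

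$$R(x)\le C\Big(L^{1/(2\beta+1)}N^{-\beta/(2\beta+1)}+(\log N)^{2r}N^{-1/2}\Big).\tag{4.3}$$

To see this, take the element of $\mathcal H_k$ nearest to $(L^2N)^{-1/(2\beta+1)}$. If this number lies above the grid, we get the second term. If it lies below the grid, we use the Lipschitz bound $\Delta_h\le Ch$ and get the first.

For fixed $\beta$ and $L>0$, the second term is negligible. So is $\delta$ in the regime $\varepsilon T\le1$ of [LS], since then $\delta\le CN^{-1/2}\log N$. For a bounded second derivative, the rate at $X_T$ is therefore $L^{1/5}N^{-2/5}$. For fixed $L$, it stays so as long as $\varepsilon\log^2(T/\varepsilon)\le N^{-4/5}$. We do not claim that the order of $\delta$ is sharp.

At a fixed point, adaptation under power loss must cost a logarithm (Lepski, 1990; Brown and Low, 1996). There is no conflict with (4.2), because $X_T$ seldom falls in the small set where this cost is paid.

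The rate cannot be improved, and $T$ cannot be replaced by a stopping time.

**PROPOSITION 4.1.** *Let $g\equiv1$, $x_0=0$, and let $f=\bar f$ not depend on $y$.*

*(a) Let $1\le\beta\le d+1$. There is $c>0$ such that, for all large $T$ and every estimate $\hat\theta$ based on $X_{[0,T]}$, some drift with Lipschitz constant at most $2$ and $\Delta_h\le h^\beta$ satisfies*

$$\mathbf P\big(|\hat\theta-f(X_T)|\ge cN(X_T)^{-\beta/(2\beta+1)},\ |f(X_T)|\le2\big)\ge c.$$

*(b) There is a family of drifts, uniformly bounded together with each of their derivatives, with the following property. For every $n$ there is a bounded integer-valued stopping time $T'$ such that every estimate based on $X_{[0,T']}$ satisfies, for some drift in the family,*

$$\mathbf P\big(|\hat\theta-f(X_{T'})|\ge1,\ N(X_{T'})\ge n\big)\ge\frac1{2(1+e^4)} .$$

*Here $N$ is computed at time $T'-1$.*

### 4.2. Estimation at a fixed point

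The proof also gives a fixed-point bound of the type in [LS], without $\mathcal A^*$ and without small $\varepsilon T$. Let $h$ range over all dyadic numbers in $[k^{-1/2},1]$, and put $\lambda_k=4\sqrt{\log\log(8k)}$. Let $\check f(x)=\tilde f_h(x)$ for the largest $h$ such that

$$|\tilde f_h(x)-\tilde f_\eta(x)|\le2\lambda_k(\sigma_h(x)+\sigma_\eta(x))$$

for all smaller $\eta$ in this range.

**THEOREM 4.2.** *Assume $(A_s)$, $(A_f)$, $(A_\varepsilon)$. For deterministic $x$ with $|\bar f(x)|\le f_*$ and all $n\ge2$,*

$$\mathbf P\Big(|\check f(x)-\bar f(x)|>C\min_h\Big\{\Delta_h(x)+\frac{\lambda_k}{\sqrt{hN}}+\delta\Big\},\ N\ge n\Big)\le\frac C{\log^2n}.$$

## 5. Proofs

### 5.1. Preliminaries

Write $Z=(X,Y)$, $\mathcal L=F\partial_y+\frac12G^2\partial_y^2$ and $f^\circ=f-\bar f$. Then $|f^\circ(x,y)|\le C(1+|y|)$. Call a cell *admissible* if it contains a point where $|\bar f|\le f_*$.

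For $0<\alpha\le\alpha_0=\kappa/(2G_{\max}^2)$,

$$\mathcal Le^{\alpha y^2}\le\alpha(C-\kappa y^2)e^{\alpha y^2}.$$

Put $A^2=C_0\log(T/\varepsilon)$ and $\tau=\inf\{t:|Y_t|\ge A\}$. For $\alpha=\alpha_0$ the right side above is at most $C$. So for large $C_0$, Dynkin's formula gives

$$\mathbf P(\tau\le2T)\le C(T/\varepsilon)e^{-\alpha_0A^2}\le T^{-r-2}.\tag{5.1}$$

Choose $c_0$ so small that $\varepsilon A^2\le1$, and start the system at any $(x,y)$ with $|y|\le A$. The process

$$\exp\Big(\alpha Y_t^2+\frac\alpha\varepsilon\int_0^t(\kappa Y_s^2-C)\,ds\Big)$$

is a supermartingale. For any $\gamma$ fixed before $c_0$ is chosen, the value $\alpha=\varepsilon\gamma/\kappa$ gives $\mathbf E\exp(\gamma\int_0^5Y_s^2ds)\le C$. Itô's formula and Gronwall's lemma also give

$$\sup_{t\ge1}\mathbf EY_t^2\le C,\qquad \mathbf E\sup_{t\le5}|X_t-x|^2\le C(1+\bar f(x)^2).\tag{5.2}$$

Let $\mathbf Q$ be obtained by a Girsanov change of the drift of $X$ on $[0,1]$, of size at most $C(1+|Y_t|)$. By the exponential moment bound, both densities have bounded second moments. Hence, for random variables $\Phi\ge0$,

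$$\mathbf E\Phi\le C(\mathbf E_{\mathbf Q}\Phi^2)^{1/2},\qquad \mathbf E_{\mathbf Q}\Phi\le C(\mathbf E\Phi^2)^{1/2}.\tag{5.3}$$

We use the following case of Theorem 1.2 of Menozzi, Pesce and Zhang (2021). Consider a scalar Itô equation with coefficients measurable in time and uniformly Lipschitz in space. Let the drift be bounded at the origin, and let the diffusion coefficient be bounded and bounded away from zero. Then the transition density over unit time lies between $ce^{-C(u-u_0)^2}$ and $Ce^{-c(u-u_0)^2}$, where $u_0$ is the image of the starting point under the flow of the drift. The constants depend only on the stated bounds.

**LEMMA 5.1.** *For $|y|\le A$, any $x$, and any Borel $\Phi\ge0$, we have $\mathbf E_{x,y}\Phi(X_1)\le C\sup_j\|\Phi\|_{L^2(I_j)}$.*

*Proof.* Remove $f^\circ$ from the drift, condition on $Y$, and subtract from $X$ the solution of $\dot u=\bar f(u)$, $u(0)=x$. The density bound gives $\mathbf E_{\mathbf Q}\Phi^2(X_1)\le C\sup_j\int_{I_j}\Phi^2$. Now apply (5.3). ∎

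**LEMMA 5.2.** *Let two scalar Itô processes start a bounded distance apart and be driven by independent Wiener processes, with diffusion coefficients bounded and bounded away from zero. Suppose that, for each $\varrho$, the integrals over $[0,1]$ of their squared drifts are bounded by a constant until one of them moves a distance $\varrho$. Then they meet during any given subinterval of $[0,1]$ of length $1/2$, with probability bounded below in terms of these bounds.*

*Proof.* Without the drifts, the difference is a Brownian motion run with a clock whose rate is bounded above and below. It vanishes in the given interval with probability at least some $c$. Choose $\varrho$ so that a displacement of $\varrho$ has probability below $c/2$. Restore the drifts up to the time of such a displacement, using Girsanov's theorem and the Cauchy–Schwarz inequality. ∎

Fix a level $k$, which we may assume exceeds a large constant. A set $S$ of indices of admissible cells is *separated* if its elements differ by at least $8$. A family of events $(\mathcal B_j)$ is *sparse* if, for all finite separated $S$,

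$$\mathbf P\Big(\bigcap_{j\in S}\mathcal B_j\Big)\le q^{|S|},\qquad q=C\exp(-c\log^2k).\tag{5.4}$$

We shall cover the irregularity of a cell, at all times before $\tau$ at once, by six sparse families.

### 5.2. Bounds for the local time

Let $\ell_t(u)$ be the local time of $X$, so that $\int_0^t\phi(X_s)\,d\langle X\rangle_s=\int\phi\,\ell_t\,du$.

**LEMMA 5.3.** *There are three sparse families such that, outside their events with index $j$,*

$$\inf_{J_j}\ell_t\ge ck,\qquad \|\ell_t\|_{C^{1/4}(J_j)}\le Ck\tag{5.5}$$

*at every integer time $t\le\tau$ at which the admissible cell $I_j$ has level $k$.*

*Proof.* A *visit* begins at the first moment, not earlier than the end of the previous visit, at which $X\in J_j$. It ends after one time unit or when $X$ leaves $(j-3,j+4)$, whichever comes first. Call it *successful* if it adds at least $c_1$ to the local time at every point of $J_j$. Let $\Xi$ be the supremum, over the visit, of the $C^{1/4}(J_j)$ norm of the added local time.

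For a visit that begins by time $\tau$, conditionally on the past,

$$\mathbf P(\text{success})\ge c,\qquad \mathbf Ee^{c\Xi}\le C.\tag{5.6}$$

By (5.3), it suffices to check this with the drift removed during the visit. Then $X$ is a Brownian motion run with a clock of rate in $[g_{\min}^2,g_{\max}^2]$. Brownian local time is continuous and positive inside the range of the path. So, for small $c_1$ and with probability bounded below, this Brownian motion stays in $(j-3,j+4)$ until time $g_{\max}^2$ and has local time at least $c_1$ on $J_j$ at time $g_{\min}^2$. This proves the first bound.

For the second, Tanaka's formula and the Burkholder–Davis–Gundy inequality bound the $L^n$ norm of $\sup_{t\le g_{\max}^2}|\ell_t(u)-\ell_t(u')|$, for Brownian motion, by $Cn|u-u'|^{1/2}$ on $J_j$. Kolmogorov's criterion then gives $\|\Xi\|_{L^n(\mathbf Q)}\le Cn$ for $n\ge8$, as required.

Visits to the cells of a separated set are disjoint in time. Keep the first $n$ visits to each cell among those that begin by $\tau$, and order them chronologically. By (5.6), for small $c_2$ the products of the factors $\exp(2c_2-\mathbf 1_{\rm success})$ form a supermartingale. So do the products of $\exp(c\Xi-C)$. For $n\ge k/8$, the following families are therefore sparse:

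- $\mathcal B_j^-(n)$: at least $n$ visits begin by $\tau$, and fewer than $c_2n$ of the first $n$ succeed.
- $\mathcal B_j^+(n)$: the sum of $\Xi$ over the kept visits exceeds $C_2n$, with $C_2$ large.

Exclude $\mathcal B_j^-(k/8)$, $\mathcal B_j^-(C_3k)$ and $\mathcal B_j^+(C_3k)$, where $C_3$ is a large integer. A visit meets at most three unit segments, and the record has more than $k/2$ entries. So at least $k/8$ visits are complete at time $t$, which gives the lower bound in (5.5). If $C_3k$ visits were complete, the time spent in $J_j$ would be at least $5c_1c_2C_3k/g_{\max}^2>k$, which is impossible at level $k$. The upper bound follows. ∎

### 5.3. Decomposition of $\tilde f_h(x)$ and the stochastic term

Let $x\in I_j$ and $k^{-1/2}\le h\le1$, and suppose that (5.5) holds at time $t$. The eigenvalues of $\Gamma_t$ and $V_t$ then lie between $chk$ and $Chk$. Hence $\sigma_h(x)\asymp(hk)^{-1/2}$ and $\|\Gamma_t^{-1}\|\int_0^t|\Psi(U_s)|\,ds\le C$. The smoother reproduces polynomials of degree $d$, so

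$$|\tilde f_h(x)-\bar f(x)|\le C\Delta_h(x)+|\xi_h(x)|+|\vartheta_h(x)|,\tag{5.7}$$

where

$$\xi_h=e_0^\top\Gamma_t^{-1}M_t,\qquad M_t=\int_0^t\Psi(U_s)g(Z_s)\,dw_s,\qquad \vartheta_h=e_0^\top\Gamma_t^{-1}\int_0^t\Psi(U_s)f^\circ(Z_s)\,ds .$$

We bound $\xi_h$ by the method of mixtures (see de la Peña, Klass and Lai, 2004). For a deterministic $l>0$, put $V_*=hl\int\Psi\Psi^\top$ and

$$\mathcal E_t=\det(I+V_*^{-1}V_t)^{-1/2}\exp\Big(\tfrac12M_t^\top(V_t+V_*)^{-1}M_t\Big),\qquad \zeta(x)=\sup_t\log\mathcal E_t .$$

By Itô's formula, $d\mathcal E_t=\mathcal E_tM_t^\top(V_t+V_*)^{-1}dM_t$. Thus $\mathcal E$ is a positive local martingale that starts at $1$ and moves only while $|X-x|<h$.

If $l\le\ell_t\le\varrho l$ on $[x-h,x+h]$, then $V_*\le V_t\le\varrho V_*$. The Cauchy–Schwarz inequality then gives

$$\xi_h^2(x)/\sigma_h^2(x)\le M_t^\top V_t^{-1}M_t\le4\zeta(x)+2(d+1)\log(1+\varrho).\tag{5.8}$$

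### 5.4. An upper bound for the averaging term

**LEMMA 5.4.** *For $x$ in an admissible cell $I_j$ and $k^{-1/2}\le h\le1$, there is a positive continuous local martingale $\mathcal E'$, measurable in $x$, that starts at $1$ and moves only while $X\in J_j$, with the following property. If $t\le\tau$ and (5.5) holds, then*

$$|\vartheta_h(x)|\le C\delta\big(1+k^{-1/2}\zeta'(x)\big),\qquad \zeta'(x)=\sup_s\log\mathcal E'_s .\tag{5.9}$$

*Proof.* We use a corrector, as is customary in averaging, and smooth it with the heat kernel to obtain a bound uniform in $h$.

For $u\in\mathbb R$, consider the diffusion with generator $\mathcal L_u=g^{-2}(u,\cdot)\mathcal L$. Its invariant density is proportional to $g^2(u,\cdot)p$, under which $f^\circ(u,\cdot)/g^2(u,\cdot)$ is centred. Let $a_u(s,y)$ be the expectation of this function at time $s$, starting from $y$. We claim that, uniformly in $u$ and for $|y|\le A$,

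$$|a_u(s,y)|\le CAe^{-cs},\qquad |\partial_ya_u(s,y)|\le CA(A+s^{-1/2})e^{-cs}.\tag{5.10}$$

The first bound follows by the argument of Hairer and Mattingly (2011). For $\mathcal V(y)=\sqrt{1+y^2}$ we have $\mathcal L_u\mathcal V\le C-c\mathcal V$. Run two copies independently until they meet, and together afterwards. For a small constant $\gamma$, the mean of

$$\big(1+\gamma\mathcal V(y)+\gamma\mathcal V(y')\big)\mathbf 1_{y\ne y'}$$

contracts by a fixed factor over unit time. This follows from the drift inequality when $\mathcal V(y)+\mathcal V(y')$ is large, and from Lemma 5.2 otherwise. Hence $|a_u(s,y)|\le C\mathcal V(y)e^{-cs}$ for all $y$.

For the second bound, apply the interior Schauder estimate (Friedman, 1964) to $\partial_sa_u=\mathcal L_ua_u$ on a parabolic cylinder of radius $\frac12\min(A^{-1},\sqrt s)$. After rescaling to unit size, the coefficients have bounded Lipschitz norms and are uniformly elliptic. This proves (5.10). The same estimate justifies the differentiations below.

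Let $\psi$ be a component of $\Psi((\cdot-x)/h)$, and let $\phi_s$ be the $\mathcal N(0,s)$ density. Let $\chi$ be a smooth cutoff with bounded derivatives, equal to $1$ on $[j-1,j+2]$ and supported in $J_j$. For $s_0>0$ put

$$\Theta(v,y)=\chi(v)\int\psi(u)\int_{s_0}^\infty\phi_s(v-u)\,a_u(s/\varepsilon,y)\,ds\,du .$$

For each $u$, the generator of $Z$ can be written as

$$\mathcal G=g^2(u,y)\big(\tfrac12\partial_v^2+\varepsilon^{-1}\mathcal L_u\big)+f(v,y)\partial_v+\tfrac12\big(g^2(v,y)-g^2(u,y)\big)\partial_v^2 .$$

The operator $\frac12\partial_v^2+\varepsilon^{-1}\mathcal L_u$ acts on $\phi_s(v-u)a_u(s/\varepsilon,y)$ as the total derivative in $s$. Its contribution to $\mathcal G\Theta$ is therefore

$$-\chi(v)\int\psi(u)g^2(u,y)\phi_{s_0}(v-u)a_u(s_0/\varepsilon,y)\,du .$$

As $s_0\to0$, this tends to $-\psi(v)f^\circ(v,y)$, uniformly in $x\in I_j$, $v$ and $|y|\le A$. Fix $s_0$ so that the difference is at most $h\delta$.

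The remaining contributions come from the last two terms of $\mathcal G$ and from the derivatives of $\chi$. To bound them, use $|f|\le CA$ on $J_j\times[-A,A]$, the Lipschitz property of $g^2$, and

$$\|\psi\|_1\le Ch,\qquad \int\big(|\phi_s'(v)|+|v\phi_s''(v)|\big)dv\le Cs^{-1/2}.$$

Denoting by a star the supremum of the absolute value over $|y|\le A$, we get

$$\|(\mathcal G\Theta+\psi f^\circ)^*\|_1\le Ch\delta+CA^2h\int_0^\infty(1+s^{-1/2})e^{-cs/\varepsilon}ds\le Ch\delta .$$

Similarly, (5.10), Young's inequality and $\|\psi\|_2^2\le Ch$ give

$$\|\Theta^*\|_\infty\le Ch\delta,\qquad \|(\partial_v\Theta)^*\|_2^2+\varepsilon^{-1}\|(\partial_y\Theta)^*\|_2^2\le Ch\delta^2 .$$

Let $M'$ be the martingale part of $\Theta(Z_{t\wedge\tau})$. By Itô's formula, the occupation formula and (5.5),

$$\Big|\int_0^t\psi(X_s)f^\circ(Z_s)\,ds\Big|\le Chk\delta+|M'_t|,\qquad \langle M'\rangle_t\le Chk\delta^2 .$$

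Let $\mathcal E'$ be the average of the stochastic exponentials of $\pm M'/\delta$ over both signs and all components $\psi$. Then $|M_t'|\le\delta(\zeta'(x)+Chk)$. Since $\|\Gamma_t^{-1}\|\le C/(hk)$ and $hk\ge\sqrt k$, (5.9) follows. ∎

### 5.5. Proof of Theorem 3.1

Let $\zeta_1,\dots,\zeta_n$ be the logarithms of the suprema of orthogonal positive continuous local martingales that start at $1$. Stop each martingale at the level $e^{s_i}$, where $s_i\ge0$, and multiply them. This gives $\mathbf P(\zeta_i>s_i\text{ for all }i)\le\prod e^{-s_i}$, and the same holds for subfamilies. For a continuous nondecreasing $\varphi\ge0$, write $\varphi(\zeta)=\varphi(0)+\int_0^\infty\mathbf 1_{\zeta>s}\,d\varphi(s)$ and expand the product. We obtain

$$\mathbf E\prod_i\varphi(\zeta_i)\le\Big(\int_0^\infty\varphi(s)e^{-s}ds\Big)^n.\tag{5.11}$$

This applies to the variables $\zeta$ for disjoint windows, and to the variables $\zeta'$ for separated cells.

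Let $a=\log^2k$, and let $\operatorname{av}_B$ denote the average over $B$. Let $B$ range over the blocks of $I_j$ at level $k$, with $h=h_B$. Let $l$ range over the powers of two in $[ck/2,Ck]$, with the constants of (5.5). There are at most $C\sqrt k$ pairs $(B,l)$. Define three more families by requiring that, for some pair, respectively,

$$\operatorname{av}_B(\zeta\wedge a)^r>2^{r+1}r!+1,\qquad \operatorname{av}_B\,\zeta^r\mathbf 1_{\zeta>a}>1,\qquad \operatorname{av}_B\,(\zeta')^{2r}\mathbf 1_{\zeta'>a}>1.\tag{5.12}$$

To show that they are sparse, fix a separated set $S$ and one pair for each of its cells.

For the first family, put $\theta=1/(2a^{r-1})$. Since $\theta(s\wedge a)^r\le s/2$,

$$\int_0^\infty e^{\theta(s\wedge a)^r}e^{-s}ds\le1+\theta\int_0^\infty s^re^{-s/2}ds\le\exp(\theta\,2^{r+1}r!).$$

The average over $B$ is a mixture of averages over $b/2$ points spaced $2h$ apart, and such points have disjoint open windows. Apply Jensen's inequality to the mixture, then (5.11) and Markov's inequality. The probability that the first event occurs in all cells of $S$ is at most $e^{-\theta b|S|/2}\le e^{-a|S|/4}$.

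For the other two families, use $s^{2r}\mathbf 1_{s>a}\le Ce^{-a/4}e^{s/2}$ and (5.11) with $\varphi(s)=e^{s/2}$. This gives the bound $(Ce^{-a/4})^{|S|}$. Summing over the $(C\sqrt k)^{|S|}$ choices of pairs proves (5.4) in all three cases.

Now let an admissible cell have level $k$ at an integer time $t\le\tau$, and suppose that none of its six exceptional events occurs. The $h_B$-neighbourhood of a block $B$ has length at most $2/b$. By (5.5), for large $k$ the local time varies there by a factor of at most $2$. So $l\le\ell_t\le4l$ there for one of our values of $l$. By (5.8) and (5.12),

$$\|\xi_h/\sigma_h\|_B^2\le4(2^{r+1}r!+2)^{1/r}+2(d+1)\log5\le\lambda^2 .$$

By (5.9) and (5.12), $\|\vartheta_h\|_B\le C\delta$. Together with (5.7), these bounds give (3.1), so the cell is regular.

Being irregular of level $k$ is a property of the index of a cell and its record. Only levels $k\le2T$ occur at time $T-1$. Proposition 6.1 now gives the theorem. ∎

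### 5.6. Proof of Theorem 4.1

On an admissible cell we have $|\bar f|\le C$, $|\hat f|\le\sqrt k$ and $R\ge k^{-1/2}$. So the ratio $\rho=|\hat f-\bar f|/(R+\delta)$ is at most $Ck$. We show that on a regular admissible cell

$$\int_{I_j}\rho^{2r}\,dx\le C.\tag{5.13}$$

We may assume that $k$ is large, so that truncation does not increase the error.

Call a block *good* if $\Delta(B)+\delta\le C_1^{-2}(h_Bk)^{-1/2}$. Sub-blocks of good blocks are good. By (3.1), a good block satisfies $\|\tilde f_B-\bar f\|_B\le2\lambda\sigma(B)$. Since $\|\phi\|_{B'}\le\sqrt{|B|/|B'|}\,\|\phi\|_B$ for $B'\subset B$, every good block passes (4.1).

Among the blocks that are good or of the smallest size, the maximal ones partition the cell. Let $B^*$ be one of them. It is accepted, so the selected block contains $B^*$ and is the same for all $x\in B^*$. Using (4.1) with $B'=B^*$, and then (3.1), we obtain

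$$\|\hat f-\bar f\|_{B^*}\le C\big((h_{B^*}k)^{-1/2}+\Delta(B^*)+\delta\big).\tag{5.14}$$

Let $x\in B^*$ and let $B\ni x$ be any block. We compare it with $B^*$.

- If $B\subsetneq B^*$, then $B^*$ is good, and the right side of (5.14) is at most $C(h_Bk)^{-1/2}$.
- If $B\supsetneq B^*$, then the parent of $B^*$ is contained in $B$ and is not good. The right side of (5.14) is then at most $C(\Delta(B)+\delta)$.

The case $B=B^*$ is immediate. Thus $\|\hat f-\bar f\|_{B^*}\le C\inf_{B^*}(R+\delta)$, and summing over the partition gives (5.13).

Let $\Phi=\rho^r$ on regular admissible cells and $\Phi=0$ elsewhere. This function is determined at time $T-1$. The Markov property, Lemma 5.1 and (5.13) give $\mathbf E[\Phi(X_T);\tau>T-1]\le C$. By (5.1), the event $\tau\le T-1$ contributes at most $CT^rT^{-r-2}$ to (4.2). By Theorem 3.1, irregular cells contribute at most $C\sum_kk^rk^{-r-1}\le C$, the sum being over powers of two. ∎

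### 5.7. Proof of Theorem 4.2

We may assume that $n$ is large and $n\le T$. For each level $k\ge n$, exclude the three events of Lemma 5.3 for the cell of $x$. Use (5.8) with $l=ck$, and use (5.9). The variables $\zeta$ and $\zeta'$ have tails at most $e^{-s}$. So, on $\tau>T$,

$$|\tilde f_h(x)-\bar f(x)|\le\lambda_k\sigma_h(x)+C(\Delta_h(x)+\delta)$$

outside a further event of probability at most $C(\log k)^{-4}$. Summing over the $O(\log k)$ bandwidths and over the levels, and adding (5.1), we get a total probability of at most $C/\log^2n$. Now repeat the deterministic argument of Section 5.6, with bandwidths in place of blocks and absolute values at $x$ in place of norms. ∎

### 5.8. Proof of Proposition 4.1

Fix a smooth $\varphi$ with $0\le\varphi\le1$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. In both parts we give the signs $\omega_i=\pm1$ independent uniform priors, as in Assouad's method, and bound the prior average of the probability.

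(a) Put $n=\lceil T^{1/(2\beta+1)}\rceil$, $a=\gamma n^{-\beta}$ and

$$f_\omega(x)=-x+a\sum_{i=0}^{n-1}\omega_i\varphi(nx-i).$$

For small $\gamma$ these drifts have the required smoothness. By Girsanov's formula, the posterior law of $\omega_i$ is proportional to $e^{\omega_iS_i(T)}$, where

$$S_i(t)=a\int_0^t\varphi(nX_s-i)\,(dX_s+X_s\,ds).$$

The process $S_i$ is a martingale plus $\omega_i\langle S_i\rangle$, and $\sum_id\langle S_i\rangle\le a^2dt$. The inequalities of Chebyshev and Markov therefore give

$$\frac1n\sum_i\mathbf P(|S_i(T-1)|>1)\le6\gamma^2,\qquad \sum_i\mathbf P(|S_i(T)-S_i(T-1)|>1)\le6\gamma^2 .$$

By the density bounds of Section 5.1, the conditional density of $X_T$ given the past at time $T-1$ is at most $C$. Since $\sup_t\mathbf EX_t^2\le C$, the density of $X_T$ is at least $c$ on $[0,1]$. So, with probability at least $c/2-C\gamma^2$, there is an $i$ with $\varphi(nX_T-i)=1$ and $|S_i(T)|\le2$. Fix $\gamma$ so that this bound is positive.

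On this event the two possible values of $f(X_T)$ differ by $2a$, and each has posterior probability at least $1/(1+e^4)$. Any estimate thus errs by at least $a$ with at least this conditional probability.

Finally, Itô's formula for $X^2$ gives $\int_0^{T-1}X_s^2ds\le3(T-1)$ with probability tending to one. In that case $N\ge(T-1)/4$ on $[0,1)$, so $a\ge cN^{-\beta/(2\beta+1)}$.

(b) Put

$$f_\omega(x)=2+\sum_{j\ge0}\omega_j\varphi(x-j),\qquad S_j(t)=\int_0^t\varphi(X_s-j)(dX_s-2\,ds).$$

Let $T''$ be the first integer $t$ at which, for some $j\ge0$, we have $\varphi(X_t-j)=1$, $|S_j(t)|\le2$, and the record of $I_j$ at time $t-1$ has at least $n$ entries.

After first reaching $j-1$, the path may stay in $(j-2,j)$ for at least $n+2$ time units, and then move quickly to the middle of $I_j$, just before an integer time. Since the drift is bounded, this has a conditional probability bounded below in terms of $n$. For such a path,

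$$S_j(t)=\int_0^{X_t-j}\varphi(u)\,du-\int_0^t(2\varphi+\tfrac12\varphi')(X_s-j)\,ds$$

lies in $[-2,2]$. As $X_t\to\infty$, the attempts at $j=4,8,\dots$ show that $T''<\infty$ almost surely.

Take $T'=T''\wedge T_0$, where $T_0$ is an integer with $\mathbf P(T''\le T_0)\ge1/2$ under the prior mixture. On this event the two possible values of $f(X_{T'})$ differ by $2$, and each has posterior probability at least $1/(1+e^4)$. ∎

## 6. Appendix. From fixed cells to the current cell

Assume $(A_s)$, $(A_f)$, $(A_\varepsilon)$. Fix a power of two $k$ with $2\le k\le2T$, and a measurable set $\mathcal S$ of pairs (cell index, record). For an integer $t\ge1$, let $E_t$ be the following event: the cell of $X_t$ is admissible, its record at time $t-1$ has at most $k$ entries, and its index and this record form a pair in $\mathcal S$.

**PROPOSITION 6.1.** *Let $(\mathcal B_j)$ be the indexwise union of at most six sparse families. Suppose that $E_t\cap\{X_t\in I_j,\ \tau>t\}\subset\mathcal B_j$ almost surely, for all $t$ and $j$. Then $\mathbf P(E_T)\le Ck^{-r-1}$.*

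The idea is that a short record hardly notices a shift of $T$. We may therefore average over nearby times, and only few of these times are spent in exceptional cells. To construct the shift we split the transition kernel and extract fair coin tosses from the dynamics, in the spirit of Mineka (1973) and Nummelin (1978).

*Proof.* Let $P_t$ be the transition kernel of $Z$, and put $\mu(z,\cdot)=P_1(z,\cdot)\wedge P_2(z,\cdot)$. Independently of $Z$, cut the time axis into consecutive *pieces* with independent lengths, uniform on $\{1,2\}$. If a piece of length $D$ leads from $z$ to $z'$, *mark* it with probability

$$\frac{d\mu(z,\cdot)}{dP_D(z,\cdot)}(z').$$

Thus a piece starting at $z$ is marked, has length $D$ and ends in $dz'$ with probability $\frac12\mu(z,dz')$, for either value of $D$.

Let $D_i$ be the length of the $i$-th marked piece and $\theta_i$ the time at which it ends, with $\theta_i=\infty$ if it does not exist. Put

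$$\Omega_t^m=\{\theta_m<t\le\theta_{2m}\},\qquad p_m(t)=\mathbf P(E_t\cap\Omega_t^m).$$

**Step 1. Shifting time.** We claim that, for $m\ge k^2$,

$$|p_m(t+1)-p_m(t)|\le Cm^{-1/2}.\tag{6.1}$$

For $i\le m$, define $E_t^i$ like $E_t$, but delete from the record the segments of the $i$-th marked piece. Consider the history before this piece together with the future after it, including cuts and marks, with future time measured from the end of the piece. This pair has the same sub-probability law on $\{D_i=1\}$ as on $\{D_i=2\}$. Consequently,

$$\mathbf P(E_t^i\cap\Omega_t^m,\ D_i=1)=\mathbf P(E_{t+1}^i\cap\Omega_{t+1}^m,\ D_i=2).\tag{6.2}$$

On $\Omega_t^m$, the indicators of $E_t^i$ and $E_t$ differ for at most $k+2$ values of $i$. Indeed, if they differ for some $i$, then the record has at most $k+2$ entries. They can differ only for pieces that contribute to the record.

The sum $\sum_{i\le m}\mathbf 1_{\theta_i<\infty}(\mathbf 1_{D_i=1}-\frac12)$ has martingale increments, so its second moment is at most $m/4$. Hence the left sides of (6.2), summed over $i\le m$, equal $\frac m2p_m(t)$ up to an error of at most $k+2+\sqrt m/2$. The right sides sum to $\frac m2p_m(t+1)$ up to the same error. This proves (6.1).

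**Step 2. Counting visited cells.** First we show that $\mu(z,\mathbb R^2)\ge c$ whenever $z=(x,y)$ satisfies $|\bar f(x)|+|y|\le C$.

Start $Z$ at $z$, and start $Z'$ with law $P_1(z,\cdot)$. By (5.2), $|Z_0'-z|\le C$ with probability at least $1/2$. Run the fast components independently until they meet, and together afterwards. Apply Lemma 5.2 on the fast time scale, and then Markov's inequality. With probability at least $c$, they meet before time $1/2$ and $\int_0^1(Y_s^2+Y_s'^2)\,ds\le C$.

Given such fast paths, Lemma 5.2 shows that independently driven slow components meet during $[1/2,1]$ with probability at least $c$. Let $Z$ and $Z'$ coincide after they meet. Then $\mathbf P(Z_1=Z_1')\ge c$. Since $Z_1'$ has law $P_2(z,\cdot)$, the bound on $\mu$ follows.

From now on, use the filtration in which all cuts are known at time zero and each mark is revealed at the end of its piece. The processes $w,W$ remain Wiener processes in it.

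Start a *trial* whenever no trial is running and $X$ lies in the closure of an admissible cell. End it after five time units or when $X$ has moved a distance $\varrho$, whichever comes first. Call it successful if it lasts five time units and contains a marked piece.

For a large constant $\varrho$, a trial that begins by time $\tau$ succeeds with conditional probability at least $c$. Indeed, there is a cut between one and three time units after its start. By (5.2), with probability at least $1/2$ we have $|\bar f(X)|+|Y|\le C$ at this cut. The next piece is then marked with probability at least $c$. By (5.2) again, a displacement of $\varrho$ has probability at most $C/\varrho^2$.

Each trial meets at most $C$ cells, and admissible cells are met only during trials. At most $m+1$ successful trials begin by time $\theta_m$. At most $s+1$ begin in an interval of length $s$. Let $\nu_m$ be the number of admissible cells met by time $\theta_m\wedge\tau$. Let $\nu'_s$ be the number met during $[T,(T+s)\wedge\tau]$. Restarting the trials at $T$ for the second bound, we conclude that

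$$\mathbf E\nu_m\le Cm,\qquad \mathbf E(\nu'_s\mid\text{past at }T)\le Cs\quad(s\ge1).\tag{6.3}$$

**Step 3. Counting exceptional cells.** Call the cell $I_j$ *exceptional* if $\mathcal B_j$ occurs. Let $\mathcal C_m$ consist of the $m^2$ nearest admissible cells on each side of the cell of $x_0$, together with that cell if it is admissible. This set is deterministic. By continuity of $X$, as long as at most $m^2$ admissible cells have been met, all of them belong to $\mathcal C_m$.

For one sparse family and a separated set $S$, let $n_S$ be the number of its events with index in $S$ that occur. Expanding the product gives $\mathbf E2^{n_S}\le(1+q)^{|S|}$. Hence

$$\mathbf P(n_S>2q|S|+5\log_2m)\le m^{-5}.$$

There are at most $9m^4$ strings $\mathcal U$ of consecutive members of $\mathcal C_m$, and each splits into eight separated sets. So, outside an event of probability at most $C/m$, every such string satisfies

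$$\#\{\text{exceptional cells in }\mathcal U\}\le C(q|\mathcal U|+\log m).\tag{6.4}$$

**Step 4. Averaging over time.** Put $m_0=k^{4r+12}$. By (6.3), (5.1) and a union bound over $\mathcal C_{m_0}$,

$$\mathbf P(E_T,\ T\le\theta_{m_0})\le C/m_0+Cm_0^2q+T^{-r-2}\le Ck^{-r-1}.$$

It remains to sum $p_m(T)$ over the powers of two $m$ with $m_0\le m<T$. For such $m$, put $s=\lceil m^{1/4}\rceil$. By (6.1),

$$p_m(T)\le\frac1s\sum_{t=T}^{T+s-1}p_m(t)+Cm^{-1/4}.\tag{6.5}$$

Let $H_m$ be the event that between $m/2$ and $2m$ marked pieces are complete at time $T$. It is determined at time $T$, and $\sum_m\mathbf P(H_m)\le3$. It contains $\Omega_t^m$ for every $t$ in the sum (6.5).

Discard the events that $\tau\le2T$, that $\nu_{2m}>m^2$, and that (6.4) fails. Their total probability is at most $T^{-r-2}+C/m$. On what remains, suppose that $\Omega_t^m$ occurs for some $t$ in the sum, and let $t^*$ be the last such time. The admissible cells met during $[T,t^*]$ form a string in $\mathcal C_m$ of length at most $\nu'_s$. Whenever $E_t\cap\Omega_t^m$ occurs, $X_t$ lies in an exceptional cell of this string.

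One cell can account for at most $k+1$ such times, because each of them adds an entry to its record. By (6.3)–(6.5),

$$p_m(T)\le Ckq\,\mathbf P(H_m)+Ckm^{-1/4}\log m+T^{-r-2}.$$

The sum over $m$ is at most

$$Ckq+Ckm_0^{-1/4}\log m_0+CT^{-r-2}\log T\le Ck^{-r-1}.$$

This completes the proof. ∎
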